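# The worst-case power of the self-similarity test for normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Self-Similarity Test for Normality (SSTN) of Anarat and Schwender compares successive convolution powers of a standardized sample. Its decision rests on a linearized statistic, whose theory has so far been developed under the null hypothesis.

In this article, we determine the smallest power of the linearized test over all distributions at distance at least $r_n$ from normality. Distance is measured in the weighted $L^2$ norm of the test, minimized over location and scale. No moments are assumed. The tuning parameters are fixed, integrals are evaluated exactly, and the level $\alpha$ is sufficiently small, where $\alpha\le0.05$ suffices for the default parameters.

With $\ell_n=\log n/\log\log n$, the worst-case power tends to $\alpha$ if $r_n$ is of smaller order than $(\ell_n/n)^{1/4}$. For $r_n$ of larger order, it tends to $1-(1-\alpha)/e$ until $r_n$ reaches an explicit multiple of $\ell_n^{-2}$. Beyond this second threshold, it tends to one. The SSTN is thus consistent against every fixed alternative, but uniformly so only at a logarithmic distance, whereas a direct comparison with the normal characteristic function attains the rate $n^{-1/2}$.

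## 1. Introduction

Many tests for normality measure how far a sample is from satisfying an equation that only the normal distribution solves. Such a characterization suggests that every fixed alternative will eventually be detected. It does not say how large a deviation can remain undetected at a given sample size, since this depends on the approximate solutions of the equation.

For tests that compare the empirical characteristic function directly with its normal counterpart [1, 2], much is known about power. The Epps–Pulley test is consistent against all alternatives [3], its limit under contiguous alternatives is available [4], and its Bahadur efficiencies have been studied [5]. Other tests build on the invariance of the normal distribution under normalized summation, a characterization that goes back to Pólya [6]. Examples are those of Litvinova and Nikitin [7] and Arcones [8]. The stability of Pólya's theorem under moment conditions was studied by Yanushkevichius [9].

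Anarat and Schwender [10] recently proposed the SSTN, which monitors this invariance over several numbers of summands. They replace the resulting discrepancies by a linearization, prove that both versions have the same limit under normality, and report good power in simulations. They also raise the question of how other weights or distances would perform. We are not aware of any theoretical result on the power of the SSTN.

Here, we study the SSTN from the minimax point of view [11]. We measure alternatives in the norm of the test itself, so that a deviation cannot escape merely by living at frequencies that the test ignores. The natural separation rate is then $n^{-1/2}$. For fixed tuning parameters and small levels, we show that the linearized test misses this rate, and we determine by how much. Its worst-case power has three phases, with limits $\alpha$, $1-(1-\alpha)/e$, and $1$.

The reason is that the linearized equation has additional solutions, namely the signed densities $(1+c-cx^2)\phi(x)$, where $\phi$ is the standard normal density. For $c>0$, they have negative tails and variance $1-2c$. A standardized sample can nevertheless imitate them if outliers supply the missing variance. The main work is to show that all accepted samples have this form, and to find the largest probability with which outliers can supply the right amount.

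Two ideas in the proofs are borrowed. Gauss quadrature is a familiar source of discrete laws that imitate a normal law (see, e.g., [12]). The constant $1/e$ arises from a Poisson-type anti-concentration bound of the kind proved by Fox, Kwan and Sauermann [13, Theorem 1.8]. We obtain the version needed here by the antichain argument going back to Erdős [14].

Section 2 describes the accepted samples, presents the least favorable alternatives, and states the main theorem. Section 3 compares the SSTN with two related tests, and Section 4 discusses the scope of the results. All proofs are given in the Supplementary Material below.

## 2. Worst-Case Power of the SSTN

### 2.1. Test statistic and distance from normality

Fix $M\in\mathbb N$, $T>0$, and $w(t)=e^{-\beta t^2}$ with $\beta>0$. Let $\Phi$ be the standard normal distribution, let $\psi_0(t)=e^{-t^2/2}$, and write
$$
\|f\|_A^2=\int_{-A}^A|f|^2\,dt,\qquad \|f\|_w^2=\int_{-T}^Tw|f|^2\,dt,\qquad \ell_n=\frac{\log n}{\log\log n}.
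$$

For a sample $X_1,\dots,X_n$, let $\bar X$ be the mean and $S^2=n^{-1}\sum_j(X_j-\bar X)^2$. Let $\widehat\psi$ and $\widehat\psi^*$ be the empirical characteristic functions of the $X_j$ and of the standardized values $Y_j=(X_j-\bar X)/S$. With
$$
\mathcal L_mf(t)=(m+1)f\big(t/\sqrt{m+1}\big)-mf\big(t/\sqrt m\big),
$$
the linearized discrepancies of [10, (12) and (13)] are
$$
H_m^{(n)}=\sqrt n\,\mathcal L_m\big(\widehat\psi^*/\psi_0-1\big),\qquad Q_m^{(n)}=\|\psi_0H_m^{(n)}\|_w^2,\qquad m=1,\dots,M.
$$
Under normality, they converge jointly in distribution (see [10] or Lemma S2) to
$$
H_m(t)=\sum_{j\ge3}\gamma_{m,j}\,\xi_j\frac{(it)^j}{\sqrt{j!}},\qquad Q_m=\|\psi_0H_m\|_w^2. \tag{1}
$$
Here, $\gamma_{m,j}=(m+1)^{1-j/2}-m^{1-j/2}$, and the $\xi_j$ are independent standard normal variables.

Let $\mu_m$ and $\sigma_m^2$ be the mean and variance of $Q_m$. The variable $\max_m|Q_m-\mu_m|/\sigma_m$ has a continuous distribution, whose $(1-\alpha)$-quantile we denote by $z_\alpha$. Following the large-sample decision rule of [10, Section 3.3], the SSTN accepts normality on the event
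$$
A_n=\Big\{S>0,\ \max_{m\le M}\big|Q_m^{(n)}-\mu_m\big|/\sigma_m\le z_\alpha\Big\}.
$$
For the main theorem, we assume that the test does not reject because a discrepancy is too small:
$$
z_\alpha>\max_{m\le M}\mu_m/\sigma_m. \tag{2}
$$
This holds for all sufficiently small $\alpha$, since $Q_m$ is unbounded. It also covers the default setting of [10].

**Lemma 1.** *If $T=4$ and $\beta=2$, then (2) holds for every $M$ and every $\alpha\le0.05$.*

As the test is invariant under changes of location and scale, we define the distance of a distribution $P$ from normality by
$$
\rho(P)=\inf_{a>0,\ b\in\mathbb R}\|\psi_{aX+b}-\psi_0\|_w,\qquad X\sim P,
$$
where $\psi_{aX+b}$ is the characteristic function of $aX+b$. By Lemma S1, $\rho(P)=0$ only if $P$ is normal. The worst-case power is
$$
\pi_n(r)=\inf\big\{1-P^{\otimes n}(A_n):\ \rho(P)\ge r\big\},
$$
where the infimum of the empty set is one.

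### 2.2. Non-normal solutions of the linearized equation

Each $\mathcal L_m$ annihilates $t^2$. The linearized discrepancies therefore vanish at $\psi_0(t)(1+ct^2)$, which is the Fourier transform of the signed measure
$$
\nu_c(dx)=(1+c-cx^2)\phi(x)\,dx.
$$
To first order in $c$, this measure is a rescaled normal law. The next lemma quantifies the second-order difference in terms of the positive constant
$$
\kappa=\min_{a\in\mathbb R}\|(t^4-at^2)\psi_0\|_w.
$$

**Lemma 2.** *Let $c_n\to0$ and $\varepsilon_n\to0$. If the characteristic functions $\psi_n$ of distributions $P_n$ satisfy $\|\psi_n-\psi_0(1+c_nt^2)\|_{2T}\le\varepsilon_n$, then*
$$
\rho(P_n)=\big(\kappa/2+o(1)\big)c_n^2+O(\varepsilon_n).
$$

The following deterministic result shows that every accepted sample imitates some $\nu_c$, and it identifies $c$.

**Proposition 1.** *There is a constant $C_0=C_0(T)$ with the following property. Call $Y_j$ an outlier if $|Y_j|>C_0\ell_n$, and put*
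$$
\widehat c=\frac1{2n}\sum_{\text{outliers}}Y_j^2.
$$
*For every fixed $K$, the following statements hold uniformly over all samples with $S>0$ and $Q_1^{(n)}\le K$.*

*(a) The number of outliers is $O(\sqrt{n\ell_n})$.*

*(b) $\sup_{|t|\le2T}\big|\widehat\psi^*(t)-\psi_0(t)(1+\widehat c\,t^2)\big|\le n^{-1/2+o(1)}$.*

*(c) $\widehat c\le(1+o(1))/(2\ell_n)$.*

### 2.3. Least favorable alternatives

Our first construction distributes the missing variance over many outliers. Their total contribution then fluctuates so little that the test behaves as under the null hypothesis.

**Theorem 1.** *Let $n^{-1/4}\le r_n=o\big((\ell_n/n)^{1/4}\big)$. There are symmetric, absolutely continuous distributions $P_n$ with unit variance and finite moments of all orders such that $\rho(P_n)\sim r_n$ and, under $P_n$,*
$$
\big(H_1^{(n)},\dots,H_M^{(n)}\big)\xrightarrow{\mathrm d}(H_1,\dots,H_M)\qquad\text{in }L^2[-T,T]^M. \tag{3}
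$$

The second construction assigns the missing variance to a single observation. This allows a much larger distance from normality, but that observation has to occur exactly once.

**Theorem 2.** *For every $\theta\in(0,1)$, there are finitely supported distributions $P_n$ with*
$$
\rho(P_n)\sim\frac{\theta\kappa}{8\ell_n^2}
$$
*and an atom $y_n\asymp\sqrt{n/\ell_n}$ of mass $1/n$ such that (3) holds conditionally on exactly one observation being equal to $y_n$. The probability of this event tends to $1/e$.*

### 2.4. Asymptotic worst-case power

Our main result shows that neither construction can be improved.

**Theorem 3.** *Let $M$, $T$, $\beta$, and $\alpha$ be fixed and satisfy (2), and let $r_n>0$. Then*
$$
\lim_{n\to\infty}\pi_n(r_n)=
\begin{cases}
\alpha, & \text{if } r_n(n/\ell_n)^{1/4}\to0,\\[1ex]
1-\dfrac{1-\alpha}{e}, & \text{if } r_n(n/\ell_n)^{1/4}\to\infty\ \text{ and }\ \limsup\ell_n^2r_n<\kappa/8,\\[2ex]
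1, & \text{if } \liminf\ell_n^2r_n>\kappa/8.
\end{cases}
$$
*In particular, the SSTN is consistent against every non-normal distribution.*

For the default parameters and $\alpha=0.05$, the intermediate value is approximately $0.65$. Neither the limits nor the thresholds depend on the number $M$ of iteration levels.

## 3. Comparison with Related Tests

The loss in Theorem 3 is not inherent in the testing problem. As an elementary benchmark, consider the Epps–Pulley-type statistic $W_n=n\|\widehat\psi^*-\psi_0\|_w^2$, with $W_n=\infty$ if $S=0$. It is bounded in probability under normality by [10, Proposition 1].

**Proposition 2.** *If $\sqrt n\,\rho(P_n)\to\infty$, then $W_n\to\infty$ in probability under $P_n$.*

Including a standardized version of $W_n$ in the maximum that defines the SSTN therefore restores the rate $n^{-1/2}$. Returning to the statistic $T^{(n)}$ of [10, (10)], which is not linearized, does not.

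**Proposition 3.** *Under (2), there are distributions $P_n$ with $\liminf\rho(P_n)>0$ under which $\liminf\mathbb P(T^{(n)}\le z_\alpha)\ge e^{-2}$.*

## 4. Conclusions

We have determined the limiting worst-case power of the linearized SSTN for fixed tuning parameters and levels satisfying (2). The first threshold is sharp in order, and the second is sharp including its constant. We have not treated the behavior at the thresholds or a growing number of iteration levels.

Theorems 1 and 2 concern the entire discrepancy process. They apply to every statistic that is a fixed continuous function of $(H_1^{(n)},\dots,H_M^{(n)})\in L^2[-T,T]^M$. Hence, neither another fixed bounded weight nor another continuous rule for combining the levels removes the loss.

Our results use exact integrals and quantiles, so they do not account for the grid, interpolation, and Monte Carlo errors of the implementation in [10]. They are also asymptotic statements about the least favorable alternatives, and do not conflict with the good performance observed there for standard distributions.

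## Supplementary Material

We write $\ell=\ell_n$ and take $n$ sufficiently large. Constants $C$ may change from line to line and depend on fixed parameters, but not on $n$ or the sample. The operators $\mathcal L_m$ are bounded on each $L^2[-A,A]$ and commute with dilations.

### S1. Auxiliary results

Let $\mathrm{He}_j$ be the monic Hermite polynomials, and let $h_j=\mathrm{He}_j/\sqrt{j!}$ be their orthonormal versions in $L^2(\Phi)$. Then
$$
e^{itx+t^2/2}=\sum_{j\ge0}\frac{(it)^j}{\sqrt{j!}}h_j(x),\qquad xh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}.
$$
We use four standard facts.

**(F1)** Every coefficient of a polynomial $p$ of degree at most $J$, where $J\ge1$, is bounded by $C^J\|p\|_T$. This follows by expansion in Legendre polynomials.

**(F2)** *Hypercontractivity* [15, Chapter 5]. A polynomial $p$ of degree at most $k$ satisfies $\|p\|_{L^4(\Phi)}\le3^{k/2}\|p\|_{L^2(\Phi)}$.

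**(F3)** *Anderson's inequality* [16, Section 2.8]. If $H$ is a centered Gaussian element of a separable Hilbert space and $D$ is closed, convex, and symmetric, then $\mathbb P(H+d\in D)\le\mathbb P(H\in D)$ for every $d$.

**(F4)** *Esseen's inequality* [17]. If $V,V',V_1,\dots,V_n$ are i.i.d. and $\tau>0$, then
$$
\sup_x\mathbb P\Big(\Big|\sum_jV_j-x\Big|\le\tau\Big)\le C\Big(n\,\mathbb E\min\{1,(V-V')^2/\tau^2\}\Big)^{-1/2}.
$$

**Lemma S1.** *If characteristic functions satisfy $\|\psi_n-\psi_0\|_T\to0$, then their distributions converge to $\Phi$ in Kolmogorov distance. In particular, $\rho(P)=0$ only for normal $P$.*

*Proof.* The inequality $\mathbb P(|X|>2/u)\le u^{-1}\int_{-u}^u(1-\psi_X)\,dt$ gives tightness. The characteristic function of any weak limit equals $\psi_0$ near zero. The limit thus has the moments of $\Phi$ and equals $\Phi$. Since $\Phi$ is continuous, the distribution functions converge uniformly. The last assertion follows from the convergence of types theorem. ∎

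*Proof of Lemma 2.* Write $c=c_n$. We have $P_n\to\Phi$ and $\rho(P_n)\to0$. By Lemma S1 and convergence of types, only sequences $(a,b)\to(1,0)$ matter in the infimum defining $\rho(P_n)$. Put $u=(1-(1-2c)a^2)/2$. Expanding $\log(1+ca^2t^2)$ gives
$$
\psi_{aX+b}-\psi_0=\psi_0\big(ibt+ut^2-\tfrac12c^2t^4\big)+o(|b|+|u|+c^2)+O(\varepsilon_n)
$$
in the norm $\|\cdot\|_w$. The first term has norm of exact order $|b|+|u|+c^2$. Its smallest norm is $\kappa c^2/2$, attained at $b=0$ and some $u=O(c^2)$. ∎

The next lemma serves both for the constructions and for their optimality. Define
$$
F_n(t)=\widehat\psi(t)e^{-i\bar Xt+S^2t^2/2},\qquad\text{so that}\qquad H_m^{(n)}(St)=\sqrt n\,\mathcal L_m(F_n-1)(t). \tag{4}
$$

**Lemma S2.** *Let the sample consist of $o(n)$ deterministic values and otherwise of i.i.d. observations whose law converges weakly to $\Phi$ and whose second moment tends to one. Put $\bar\psi=\mathbb E\widehat\psi$ and $\bar\mu=\mathbb E\bar X$, and assume $\bar\mu\to0$. For constants $s_n\to1$, define*
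$$
\bar F(t)=\bar\psi(t)e^{-i\bar\mu t+s_n^2t^2/2},\qquad B=(S^2-s_n^2)/2.
$$
*If $B=o_{\mathbb P}(n^{-1/4})$ and $B\|\bar F-1\|_{2T}=o_{\mathbb P}(n^{-1/2})$, then*
$$
\big(\sqrt n\,\mathcal L_m(F_n-\bar F)\big)_{m\le M}\xrightarrow{\mathrm d}(H_m)_{m\le M}\qquad\text{in }L^2[-2T,2T]^M.
$$
*If, in addition, $\|\bar F-1-c_nt^2\|_{2T}=o(n^{-1/2})$ for some constants $c_n$, then (3) holds.*

*Proof.* Put $G_n=\sqrt n(\widehat\psi-\bar\psi)$ and $\zeta_n=\sqrt n(\bar X-\bar\mu)$. Each random observation $X$ can be coupled with a standard normal $Z$ so that $\mathbb E(X-Z)^2\to0$. Replacing these observations by their normal partners changes the centered pair $(G_n,\zeta_n)$ by a term whose mean square tends to zero. The central limit theorem in Hilbert space gives
$$
(G_n/\psi_0,\ \zeta_n)\xrightarrow{\mathrm d}\Big(\sum_{j\ge1}\xi_j(it)^j/\sqrt{j!},\ \xi_1\Big).
$$
Moreover, $\bar F\to1$ uniformly on $[-2T,2T]$, and
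$$
F_n=\Big(\bar F+n^{-1/2}G_ne^{-i\bar\mu t+s_n^2t^2/2}\Big)\exp\big(-it\zeta_n/\sqrt n+Bt^2\big).
$$
By the assumptions on $B$,
$$
F_n-\bar F=n^{-1/2}(G_n/\psi_0-it\zeta_n)+Bt^2+o_{\mathbb P}(n^{-1/2}).
$$
The first assertion follows because $\mathcal L_mt^2=0$. The second follows from (4), from $S\to1$ in probability, and from the joint continuity of $(g,s)\mapsto g(\cdot/s)$ as a map into $L^2[-T,T]$. ∎

### S2. Proof of Proposition 1

Let $Y$ be uniformly distributed on the list $Y_1,\dots,Y_n$, and put $f=\widehat\psi^*/\psi_0-1$. Since $w\psi_0^2$ is bounded below on $[-T,T]$,
$$
\|\mathcal L_1f\|_T\le Cn^{-1/2}. \tag{5}
$$

*Part (a).* Put $g=\operatorname{Re}f$ and $\bar g(t)=\int_1^2g(t/\sqrt a)\,da$. For $t>0$,
$$
\bar g(t)=2t^2\int_{t/\sqrt2}^tg(s)s^{-3}\,ds,\qquad \big(\bar g(t)/t^2\big)'=-2t^{-3}\mathcal L_1g(t).
$$
With $b=\bar g(T)/T^2=O(1)$, it follows that
$$
\bar g(t)-bt^2=2\int_1^{T/t}\mathcal L_1g(tu)\,u^{-3}\,du,\qquad 0<t\le T.
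$$
As $\bar g$ is even, Minkowski's inequality and (5) give
$$
\|\bar g-bt^2\|_T\le Cn^{-1/2}. \tag{6}
$$
Let $A$ be uniform on $[1,2]$ and $Z$ standard normal, with $A,Z,Y$ independent. The characteristic function of
$$
W=Y/\sqrt A+\sqrt{1-1/A}\,Z
$$
has real part $\psi_0(1+\bar g)$.

We compare the law of $W$ with $\nu_b$ by means of a nonnegative test function. For $N=\lceil\ell\rceil$, define
$$
\omega(x)=\frac1I\int_0^{Tx/(2N)}\frac{\sin^{2N}u}{u^3}\,du,\qquad I=\int_0^\infty\frac{\sin^{2N}u}{u^3}\,du.
$$
This function is even and entire of exponential type $T$. We have $I\ge\pi^{-3}\int_0^\pi\sin^{2N}u\,du\ge C^{-1}N^{-1/2}$. Summing over periods shows that $\int_y^\infty u^{-3}\sin^{2N}u\,du\le CI/y^2$ for $y\ge\pi$. Consequently,
$$
0\le1-\omega(x)\le\min\{1,CN^2/x^2\},\qquad \omega(x)\le C\sqrt N\Big(\frac{T|x|}{2N}\Big)^{2N-2}.
$$
By the Paley–Wiener theorem, the Fourier transform of $1-\omega$ is supported in $[-T,T]$. It is real and even and has $L^2$ norm $O(\sqrt N)$. Since $\nu_b$ has total mass one, Fourier inversion and (6) yield
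$$
\mathbb E\omega(W)\le\int\omega\,d|\nu_b|+C\sqrt{N/n}\le C^NN^{-N}+C\sqrt{N/n}\le C\sqrt{\ell/n},
$$
where we used $\mathbb EZ^{2N}\le(2N)^N$ and $N^N=n^{1+o(1)}$.

Choose $C_0$ so that $\omega(x)\ge1/2$ for $|x|\ge C_0\ell/\sqrt2$. Given $Y$, the event $|W|\ge|Y|/\sqrt2$ has probability at least $1/2$. Hence $\mathbb P(|Y|>C_0\ell)\le4\,\mathbb E\omega(W)$, which proves (a).

*Part (b).* Let $Y'=Y\mathbf 1\{|Y|\le C_0\ell\}$ and
$$
\Psi(z)=\mathbb Ee^{izY'+z^2/2}=\sum_{j\ge0}a_jz^j,\qquad a_j=\frac{i^j\,\mathbb Eh_j(Y')}{\sqrt{j!}}.
$$
Since $\mathbb EY^2=1$, we have $a_0=1$ and $a_2=\widehat c$. By (a), $|f-(\Psi-1)|\le C\sqrt{\ell/n}$ on $[-2T,2T]$.

Put $R=\sqrt{\log\log n}$ and $J=\lceil2\log n/\log R\rceil$. Then $J=o(\log n)$ and $J/\ell\to\infty$. On $|z|=R$, we have $|\Psi(z)|\le\exp(C_0\ell R+R^2/2)=n^{o(1)}$. Cauchy's estimates give
$$
\sum_{j>J}|a_j|(2T)^j\le n^{-2+o(1)}.
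$$
Together with (5), this shows that the polynomial
$$
\mathcal L_1\sum_{j=1}^Ja_jt^j=\sum_{j=1}^J(2^{1-j/2}-1)a_jt^j
$$
has norm $O(\sqrt{\ell/n})$ in $L^2[-T,T]$. Since $|2^{1-j/2}-1|\ge1/4$ for $j\ne2$ and $C^J=n^{o(1)}$, (F1) yields
$$
\max_{1\le j\le J,\ j\ne2}|a_j|\le n^{-1/2+o(1)}. \tag{7}
$$
Summing these terms on $[-2T,2T]$ costs another factor $n^{o(1)}$ and proves (b).

*Part (c).* Fix $\delta\in(0,1)$, and put
$$
k=\lfloor(1-\delta)\ell/2\rfloor,\qquad s=\lfloor\sqrt k\rfloor,\qquad p=s^{-1/2}\sum_{k-s<j\le k}h_j.
$$
Then $\int p^2d\Phi=1$, and the recurrence for $h_j$ gives $\int xp^2d\Phi\sim2\sqrt k$. By the Cauchy–Schwarz inequality,
$$
V:=\int x^2p^2\,d\Phi\ge(4-o(1))k.
$$
Write $p^2=\sum_{j\le2k}b_jh_j$. We have $b_0=1$ and $b_2=(V-1)/\sqrt2$, and $|b_j|\le3^k$ by (F2). Furthermore, $\mathbb Eh_2(Y')=-\sqrt2\,\widehat c$. For the other indices $1\le j\le2k$, (7) gives
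$$
|\mathbb Eh_j(Y')|\le(2k)^kn^{-1/2+o(1)}\le n^{-\delta/2+o(1)}.
$$
Since $2k\,3^k=n^{o(1)}$, we obtain
$$
0\le\mathbb Ep(Y')^2=1-\widehat c\,(V-1)+o(1).
$$
Thus $\widehat c\le(1+o(1))/(4k)$. Letting $\delta\downarrow0$ proves (c). ∎

### S3. Construction of the alternatives

*Proof of Theorem 1.* Put $c=\sqrt{2r_n/\kappa}$ and $q=c^2(\ell/n)^{1/4}$. Then
$$
c=n^{-1/8+o(1)},\qquad c^4=o(q),\qquad q=o\big(\sqrt{\ell/n}\big). \tag{8}
$$
We remove mass $q$ from $\nu_c$ in a way that is hardly visible on $[-2T,2T]$, and place it in the tails.

Choose an odd integer $k\sim\ell/8$. Define the even polynomial $p(t)=\sum_{j<k}p_jt^j$ by
$$
p(2T\sin u)=\frac{\sin ku}{k\sin u}.
$$
Then $p(0)=1$ and $|p(t)|\le\min\{1,2T/(k|t|)\}$ on $[-2T,2T]$. Hence $\|p\|_{2T}\le C\ell^{-1/2}$, and $|p_j|\le C^k$ by (F1).

The real even polynomial $h=\sum_jp_j(-i)^j\mathrm{He}_j$ satisfies $\int e^{itx}h\,d\Phi=p(t)\psi_0(t)$. From $\mathrm{He}_j(x)=\mathbb E(x+iZ)^j$, we get $|\mathrm{He}_j(x)|\le(|x|+\sqrt j)^j$. Therefore,
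$$
\sup_{|x|\le\log n}|h(x)|\le n^{1/8+o(1)},\qquad \|h\|_{L^2(\Phi)}\le C^k\sqrt{k!}\le n.
$$
Consider
$$
g(x)=\big(1+c-cx^2-qh(x)\big)\phi(x).
$$
It has integral $1-q$ and second moment $1-2c+o(c)$. By (8), $g/\phi\to1$ uniformly on $|x|\le\log n$. The Cauchy–Schwarz inequality gives $\int_{|x|>\log n}(1+x^2)|g|\,dx=O(n^{-2})$.

Restrict $g$ to $|x|\le\log n$ and multiply it by a constant $1+O(n^{-2})$ to obtain a nonnegative function $\widetilde g$ of integral $1-q$. Define
$$
P_n=\widetilde g(x)\,dx+q\,\mathcal N(0,L^2),
$$
with $L$ chosen to make the variance one. Then $qL^2\sim2c$, so that $L\ge\ell$. The characteristic function of $P_n$ satisfies
$$
\psi_n/\psi_0=1+ct^2-qp(t)+qe^{-(L^2-1)t^2/2}+O(n^{-2})
$$
on $[-2T,2T]$. It follows that
$$
\|\psi_n/\psi_0-1-ct^2\|_{2T}\le Cq\big(\ell^{-1/2}+L^{-1/2}\big)+O(n^{-2})=o(n^{-1/2}).
$$
Lemma 2 gives $\rho(P_n)\sim r_n$.

Finally, $\mathbb EX^4=O(1+c^2/q)=o(c^{-2})$ by (8). Hence $S^2-1=o_{\mathbb P}(n^{-1/2}/c)$. Lemma S2 applies with no deterministic values, $s_n=1$, and $\bar F=\psi_n/\psi_0$, and gives (3). ∎

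*Proof of Theorem 2.* Put $k=\lceil\ell/(2\sqrt\theta)\rceil$ and $c=1/(4k)$. Let $x_i$ and $\lambda_i>0$ be the nodes and weights of the $k$-point Gauss quadrature for $\Phi$, which is exact up to degree $2k-1$. The nodes are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{k-1}$. Thus $x_i^2\le4k$, and
$$
P_n^0=\sum_{i=1}^k\lambda_i(1+c-cx_i^2)\,\delta_{x_i}
$$
is a probability measure. Its moments up to order $2k-3$ are those of $\nu_c$. In particular, it has mean zero, variance $1-2c$, and bounded fourth moment. By Taylor's formula, its characteristic function differs from $\psi_0(1+ct^2)$ on $[-2T,2T]$ by at most
$$
\frac{(2T)^{2k-2}}{(2k-2)!}\int x^{2k-2}\,d(P_n^0+|\nu_c|)\le C^kk^{-k}=n^{-1/(2\sqrt\theta)+o(1)}=o(n^{-1/2}).
$$

Set $y_n=\sqrt{2cn}$ and $P_n=(1-1/n)P_n^0+n^{-1}\delta_{y_n}$. Lemma 2 gives $\rho(P_n)\sim\kappa c^2/2\sim\theta\kappa/(8\ell^2)$.

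The value $y_n$ occurs exactly once with probability $(1-1/n)^{n-1}\to1/e$. Given this event, the other observations are i.i.d. with law $P_n^0$. In the notation of Lemma S2 with $s_n=1$,
$$
\bar\mu=\sqrt{2c/n}=o(n^{-1/2}),\qquad S^2=1+O_{\mathbb P}(n^{-1/2}),\qquad \bar F=1+ct^2+o(n^{-1/2}).
$$
Hence (3) holds conditionally. ∎

### S4. Proof of Theorem 3

In the first case, Theorem 1 applied to $2\max\{r_n,n^{-1/4}\}$ gives $\limsup\pi_n(r_n)\le\alpha$. In the second case, Theorem 2 with $\theta$ close to one gives $\limsup\pi_n(r_n)\le1-(1-\alpha)/e$.

For the lower bounds, let $P_n$ be arbitrary distributions and write $\rho_n=\rho(P_n)$. Consider any subsequence along which $\mathbb P(A_n)\to a>0$. It suffices to prove the following three assertions.

1. $\rho_n\le(\kappa/8+o(1))\ell^{-2}$.
2. $a\le1-\alpha$.
3. If $\rho_n(n/\ell)^{1/4}\to\infty$, then $a\le(1-\alpha)/e$.

*Step 1: Normalization.* Let $A_n'$ be the part of $A_n$ on which the empirical distribution is within Kolmogorov distance $n^{-1/4}$ of $P_n$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb P(A_n')\to a$. By Proposition 1 and Lemma S1, the standardized empirical distributions converge to $\Phi$ uniformly on $A_n$.

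Select one sample in $A_n'$, and transform $P_n$ by the affine map that standardizes this sample. This changes neither $\rho_n$ nor the probabilities of $A_n$ and $A_n'$, and now $P_n\to\Phi$. For any sequence of samples in $A_n'$, both the empirical distribution and its standardization converge to $\Phi$. Convergence of types yields
$$
(\bar X,S)\to(0,1)\qquad\text{uniformly on }A_n'. \tag{9}
$$

Let $\psi_n$ be the characteristic function of $P_n$, and put
$$
A_n^K=A_n'\cap\big\{\|\widehat\psi-\psi_n\|_{3T}\le K/\sqrt n\big\}.
$$
By Markov's inequality, $\mathbb P(A_n'\setminus A_n^K)\le6T/K^2$. Fix $K$ with $6T/K^2<a$, so that $A_n^K$ is nonempty.

For a sample in $A_n^K$, the characteristic function $e^{-it\bar X/S}\psi_n(t/S)$ is within $O(n^{-1/2})$ of $\widehat\psi^*$ in $\|\cdot\|_{2T}$. Proposition 1 and Lemma 2 show that
$$
\rho_n=\big(\kappa/2+o(1)\big)\widehat c^{\,2}+O(n^{-2/5})\qquad\text{uniformly on }A_n^K. \tag{10}
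$$
Assertion 1 follows from Proposition 1(c).

*Step 2: Conditioning on the large observations.* Choose $b_n\to\infty$ with $b_n\le n^{1/4}$ so slowly that the second and fourth moments of $P_n$ conditioned on $[-b_n,b_n]$ converge to those of $\Phi$. Let $\mathcal F_n$ be generated by the variables $X_j\mathbf 1\{|X_j|>b_n\}$. Since $P_n(|X|>b_n)\to0$, there are events $\Omega_n\in\mathcal F_n$ of probability tending to one on which the number of observations outside $[-b_n,b_n]$ is uniformly $o(n)$. We claim that
$$
\mathbb P(A_n'\mid\mathcal F_n)\le1-\alpha+o(1)\qquad\text{uniformly on }\Omega_n. \tag{11}
$$

Fix a sequence of conditioning values in $\Omega_n$ and work conditionally. We may restrict attention to a subsequence on which the probability of $A_n'$ stays away from zero. The variables $\bar X$ and $n^{-1}\sum_jX_j^2$ differ from their expectations $\bar\mu$ and $\bar m$ by $O_{\mathbb P}(n^{-1/2})$. Thus (9) forces $(\bar\mu,\bar m)\to(0,1)$. Lemma S2 applies with $s_n^2=\bar m-\bar\mu^2$, since $B=O_{\mathbb P}(n^{-1/2})$ and $\bar F\to1$. By (4),
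$$
\big(H_m^{(n)}(S\,\cdot)\big)_{m\le M}=Z_n+d_n,
$$
where $d_n$ is deterministic and $Z_n$ converges in distribution to $H=(H_m)_{m\le M}$.

For $\lambda\in(0,1]$, define the seminorm
$$
|g|_\lambda=\max_{m\le M}\bigg(\frac1{\mu_m+z_\alpha\sigma_m}\int_{-\lambda T}^{\lambda T}w\psi_0^2|g_m|^2\,dt\bigg)^{1/2}.
$$
For fixed $\lambda<1$, (9) gives $|Z_n+d_n|_\lambda\le1+o(1)$ on $A_n'$. By Skorokhod's representation and (F3), the conditional probability of $A_n'$ is at most
$$
\mathbb P\big(|H+d_n|_\lambda\le1/\lambda\big)+o(1)\le\mathbb P\big(|H|_\lambda\le1/\lambda\big)+o(1).
$$
As $\lambda\uparrow1$, the last probability decreases to $\mathbb P(|H|_1\le1)$, which equals $1-\alpha$ by (2). This proves (11) and assertion 2.

*Step 3: Acceptance confines the sum of squares.* From now on, assume that $\rho_n(n/\ell)^{1/4}\to\infty$. By (10), $\widehat c\asymp\sqrt{\rho_n}$ uniformly on $A_n^K$, and $\rho_n\to0$ by assertion 1.

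Take two samples in $A_n^K$ with means $\bar X,\bar X'$ and standard deviations $S\le S'$. Put $u=\bar X'-\bar X$ and $v=(S'^2-S^2)/2\ge0$, and define
$$
F(t)=\psi_n(t)e^{-i\bar Xt+S^2t^2/2},\qquad \widetilde F(t)=F(t)e^{-iut+vt^2}.
$$
By (4) and the definition of $A_n^K$, both $\mathcal L_1(F-1)$ and $\mathcal L_1(\widetilde F-1)$ are $O(n^{-1/2})$ in $\|\cdot\|_{T/2}$. In the same norm, Proposition 1(b) gives $F=1+dt^2+o(d)$, where $d=\widehat cS^2\asymp\sqrt{\rho_n}$. Since $u,v,d\to0$,
$$
\widetilde F-F=-iut+vt^2+v(d+v/2)t^4+o\big(|u|+v(d+v)\big).
$$
The operator $\mathcal L_1$ annihilates $t^2$ and multiplies $t$ and $t^4$ by nonzero constants. As $d$ and $v$ are nonnegative, we conclude that $|u|+vd\le Cn^{-1/2}$.

Write $\Sigma=\sum_jX_j^2=n(S^2+\bar X^2)$. We have shown that there are deterministic $x_n$ with
$$
|\Sigma-x_n|\le\tau_n:=C\sqrt{n/\rho_n}\qquad\text{on }A_n^K. \tag{12}
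$$
Note that $\tau_n/\sqrt n\to\infty$.

*Step 4: Anti-concentration.* Put $\Lambda_n=n\,\mathbb E\min\{1,X^4/\tau_n^2\}$ for $X\sim P_n$. Along a further subsequence, $\Lambda_n$ either tends to infinity or stays bounded.

Suppose first that $\Lambda_n\to\infty$. Let $X'$ be an independent copy of $X$. We have $\mathbb P(X'^2\le1)\ge1/2$, and restricting to $X'^2\le1$ and $X^2\ge2$ gives
$$
n\,\mathbb E\min\{1,(X^2-X'^2)^2/\tau_n^2\}\ge\Lambda_n/8-Cn/\tau_n^2\to\infty.
$$
By (F4) and (12), $\mathbb P(A_n^K)\to0$. This contradicts the choice of $K$.

Hence $\Lambda_n$ is bounded. Let $N_n$ count the observations with $X_j^2>7\tau_n$. On $A_n^K$, (9) shows that the outliers of Proposition 1 satisfy $\sum_{\text{outliers}}X_j^2\asymp n\sqrt{\rho_n}$, and there are $O(\sqrt{n\ell})$ of them. If also $N_n=0$, then the Cauchy–Schwarz inequality gives
$$
\sum_j\min\{1,X_j^4/\tau_n^2\}\ge\frac{n^2\rho_n}{C\tau_n^2\sqrt{n\ell}}\asymp\rho_n^2\sqrt{n/\ell}\to\infty.
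$$
The left side has bounded expectation $\Lambda_n$. Therefore,
$$
\mathbb P\big(A_n^K\cap\{N_n=0\}\big)\to0. \tag{13}
$$

Next, we show that
$$
\mathbb P\big(|\Sigma-x_n|\le3\tau_n,\ N_n\ge1\big)\le1/e+o(1). \tag{14}
$$
We may assume $\mathbb P(X^2>7\tau_n)>0$. Let $U_j$ and $V_j$ be independent variables distributed as $X^2$ conditioned on $X^2>7\tau_n$ and on $X^2\le7\tau_n$, respectively. Given $N_n=k$, the sum $\Sigma$ is distributed as
$$
\Sigma_k=U_1+\dots+U_k+V_{k+1}+\dots+V_n.
$$
Fix $k_0$. With probability tending to one, $V_1,\dots,V_{k_0}\le\tau_n$. In that case, the sequence $\Sigma_1,\dots,\Sigma_{k_0}$ increases by more than $6\tau_n$ at each step. Hence
$$
\sum_{k=1}^{k_0}\mathbb P\big(|\Sigma_k-x_n|\le3\tau_n\big)\le1+o(1).
$$
The variable $N_n$ is binomial with mean at most $\Lambda_n=O(1)$. Poisson approximation gives
$$
\max_{k\ge1}\mathbb P(N_n=k)\le\max_{k\ge1}e^{-k}k^k/k!+o(1)=1/e+o(1).
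$$
The probability in (14) is thus at most $1/e+\Lambda_n/k_0+o(1)$. Letting $k_0\to\infty$ proves (14).

*Step 5: Combination of the two bounds.* Let $\bar\Sigma=\mathbb E[\Sigma\mid\mathcal F_n]$. By the choice of $b_n$, we have $\mathbb E(\Sigma-\bar\Sigma)^2=O(n)=o(\tau_n^2)$. Since $b_n^2\le\tau_n$, the event
$$
E_n=\{|\bar\Sigma-x_n|\le2\tau_n,\ N_n\ge1\}
$$
belongs to $\mathcal F_n$. By (12) and (13), $\mathbb P(A_n^K\setminus E_n)\to0$. By (14), $\mathbb P(E_n)\le1/e+o(1)$. Now (11) gives
$$
\mathbb P(A_n^K)\le\mathbb E\big[\mathbf 1_{E_n}\mathbb P(A_n'\mid\mathcal F_n)\big]+o(1)\le\frac{1-\alpha}e+o(1).
$$
Thus $a\le(1-\alpha)/e+6T/K^2$. Letting $K\to\infty$ proves assertion 3. ∎

### S5. Remaining proofs

*Proof of Proposition 2.* Suppose that $\mathbb P(W_n\le K')\to a>0$ along a subsequence for some fixed $K'$. On this event, Lemma S1 shows that the standardized empirical distribution converges uniformly to $\Phi$. The normalization in Step 1 therefore applies with $\{W_n\le K'\}$ in place of $A_n$. It provides samples with $W_n\le K'$, $S\to1$, and $\|\widehat\psi-\psi_n\|_{3T}=O(n^{-1/2})$. For these samples,
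$$
\rho(P_n)\le\|e^{-it\bar X/S}\psi_n(t/S)-\widehat\psi^*\|_w+\|\widehat\psi^*-\psi_0\|_w=O(n^{-1/2}),
$$
a contradiction. ∎

*Proof of Proposition 3.* The statistic $T^{(n)}$ is the largest absolute value of the variables
$$
n\Delta_m^{(n)}=n\big\|\widehat\psi^*(t/\sqrt{m+1})^{m+1}-\widehat\psi^*(t/\sqrt m)^m\big\|_w^2,\qquad m\le M,
$$
after standardization by their null means and standard deviations. These converge to $\mu_m$ and $\sigma_m$ [10, Lemma 3].

Take $P_n=(1-2/n)\delta_0+n^{-1}(\delta_{-1}+\delta_1)$. By Lemma S1, $\liminf\rho(P_n)>0$. With probability tending to $e^{-2}$, each of $\pm1$ occurs exactly once. Then $|\widehat\psi^*-1|\le4/n$ and $n\Delta_m^{(n)}=O(1/n)$. Hence $T^{(n)}\to\max_m\mu_m/\sigma_m<z_\alpha$ on this event. ∎

*Proof of Lemma 1.* It suffices to show that $\mathbb P(Q_m>2\mu_m)>0.05$ for every $m$. By (1), $\mu_m=\sum_{j\ge3}a_j$, where
$$
a_j=\gamma_{m,j}^2I_j,\qquad I_j=\frac1{j!}\int_{-4}^4t^{2j}e^{-3t^2}\,dt.
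$$
Integration by parts gives $I_{j+1}/I_j\le(2j+1)/(6j+6)<1/3$ and $I_4/I_3>0.29$. Conditioning on $(\xi_j)_{j\ge5}$ and using (F3), we obtain
$$
\mathbb P(Q_m>2\mu_m)\ge\mathbb P(a_3\xi_3^2+a_4\xi_4^2>2\mu_m)\ge\max\Big\{e^{-\mu_m/\sqrt{a_3a_4}},\ \mathbb P\big(\xi_3^2>2\mu_m/a_3\big)\Big\}.
$$
The exponential bound holds because a centered disc has the largest standard normal measure among planar sets of the same area.

For $m=1$, we evaluate $\gamma_{1,j}$ for $j\le6$ and use $|\gamma_{1,j}|\le1$ for the remaining terms. This gives $\mu_1\le0.223\,I_3$ and $\sqrt{a_3a_4}\ge0.078\,I_3$, so the first bound exceeds $0.057$.

For $m\ge2$, the ratio $\gamma_{m,j}/\gamma_{m,3}$ is $j-2$ times a weighted mean of $s^{-(j-3)/2}$ over $s\in[m,m+1]$. It is therefore nonincreasing in $m$. Since $|\gamma_{2,j}|\le1/6$, its square is at most $1.65$. Thus $\mu_m/a_3\le1+1.65\cdot\frac7{24}\cdot\frac32<1.73$, and the second bound exceeds $0.06$. ∎
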